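# Long time behavior of mean field games in the whole space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study second order mean field game (MFG) systems on $\mathbb R^d$ with periodic coefficients, a uniformly convex Hamiltonian and a strictly increasing local coupling. The population has positive density and need not be periodic. We first consider equilibria whose value function has bounded gradient and whose density is bounded above and away from zero. At distance $R$ from the initial and final times, such an equilibrium is locally within $O(R^{-\beta})$ of a periodic ergodic equilibrium, for every $\beta<1$. In particular, every eternal equilibrium with these bounds is ergodic.

We then assume that the coupling is bounded, that the terminal cost is smooth and periodic, and that the initial density is smooth, positive, and periodic up to a compactly supported defect of any size. In this case we prove the bounds, uniformly in the horizon $T$, and find the asymptotics. The excess mass $M$ spreads at linear speed with a Cauchy profile, although the players are driven by Brownian motions. The difference $u^T-\bar\lambda T$ converges if $d\ge2$. If $d=1$, it converges after subtraction of $\kappa M\log T$, for an explicit $\kappa>0$.

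---

For a horizon $T>0$ and an initial density $m_0$, let $(u^T,m^T)$ solve the MFG system of Lasry and Lions [12]:

$$
\begin{cases}
-\partial_tu-\Delta u+H(x,Du)=F(x,m)&\text{in }(0,T)\times\mathbb R^d,\\
\partial_tm-\Delta m-\operatorname{div}(mH_p(x,Du))=0&\text{in }(0,T)\times\mathbb R^d,\\
m(0,\cdot)=m_0,\qquad u(T,\cdot)=G&\text{in }\mathbb R^d.
\end{cases}\tag{1}
$$

The data $H,F,G$ are $\mathbb Z^d$-periodic in $x$, $H$ is uniformly convex in $p$, and $F$ is a strictly increasing function of the value $m(t,x)$. The natural candidates for the long time limit solve the ergodic system

$$
\begin{cases}
\lambda-\Delta\bar u+H(x,P+D\bar u)=F(x,\bar m)&\text{in }\mathbb T^d,\\
-\Delta\bar m-\operatorname{div}(\bar mH_p(x,P+D\bar u))=0&\text{in }\mathbb T^d,\\
\bar m>0,\qquad\int_{\mathbb T^d}\bar m=\rho,\qquad\int_{\mathbb T^d}\bar u=0.
\end{cases}\tag{2}
$$

It depends on a slope $P\in\mathbb R^d$ and a mean density $\rho>0$.

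If $m_0$ is periodic too, the problem lives on the torus, where the theory is well developed. Convergence of time averages and exponential rates go back to [4, 5]. For smoothing monotone couplings, Cardaliaguet and Porretta [6] proved that the master field $U(-T,x,m_0)=u^T(0,x)$, minus $\bar\lambda T$, converges to a solution $\chi(x,m_0)$ of an ergodic master equation. Local couplings are treated in [18, 9]. All these results rest on an exponential relaxation which comes from the compactness of the torus. Results on $\mathbb R^d$, such as [7, 20], concern a population of finite mass that is kept from escaping to infinity.

We ask what happens when the environment is periodic and the population is not. There is then no spectral gap, and the ergodic equilibria form a continuum. To our knowledge, the long time behavior in this situation has not been described.

Our first main result (Theorem 3.1) concerns all equilibria such that $|Du|\le K$ and $K^{-1}\le m\le K$. Near any point $(t,x)$, such an equilibrium is within $C\min(t,T-t)^{-\beta}$ of a solution of (2), for every $\beta<1$. The parameters $(P,\rho)$ may depend on the point. No symmetry or decay is required, and the constant depends on the solution only through $K$. A Liouville theorem follows (Corollary 3.2). For bounded $F$ and equilibria of period $L$ with the same bounds, we also obtain relaxation in a time of order $L$, rather than the diffusive time $L^2$ (Corollary 3.5).

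Our second main result (Theorem 5.1) assumes no a priori bound on the solution. Let $F$ be bounded, and let $m_0$ be smooth, positive, and equal to a smooth positive periodic density $m_0^\flat$ outside a compact set. Set $M=\int(m_0-m_0^\flat)$. Then $(u^T-\bar\lambda T-\kappa M\log T,\,m^T)$ has a limit $(u^\infty,m^\infty)$, where $\kappa=0$ if $d\ge2$ and $\kappa>0$ if $d=1$. Thus the analogue of the convergence theorem of [6] holds in dimension at least two, and fails on the line whenever $M\neq0$. Moreover, uniformly in $x$,

$$
\int_{x+[0,1]^d}\big(m^\infty(t,y)-\bar m(y)\big)\,dy=M\,\mathcal C_t(x)+O\big(t^{-d-\frac1{d+3}}\big),
$$

where

$$
\mathcal C_t(x)=\frac{c_d\,(\det\Sigma)^{-1/2}\;t}{\big(t^2+\Sigma^{-1}(x-t\mathsf c_+)\cdot(x-t\mathsf c_+)\big)^{(d+1)/2}}
$$

is a Cauchy probability density. The quantities $\kappa$, $\Sigma$ and $\mathsf c_+$ are computed from a linearized ergodic system. Finally, although the coupling is local, the limit $\chi(\cdot,m_0)=u^\infty(0,\cdot)$ of the master field feels the defect at long range, through a kernel of order $|x|^{1-d}$ (logarithmic if $d=1$).

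The proofs treat (1) as an elliptic problem in space-time. We read the Lasry–Lions duality identity as a div-curl identity between the space-time gradient of $u$ and the current of $m$. At large scales this leads to a scalar elliptic equation. The theorem of De Giorgi and Nash applies to that equation, and it replaces the comparison principle which the MFG system lacks.

Several ingredients are borrowed. The ellipticity of first order MFG systems is due to Lions (see [16]). The effective first order system appears in the homogenization theory of [8, 14]. Our compactness scheme follows Murat and Tartar [17], Avellaneda and Lin [2], and Moser and Struwe [15], whose Liouville theorem for elliptic equations is the model for Corollary 3.2. Defects in periodic elliptic problems are studied in [3]. For $H=|p|^2/2$ and $F=f(m)$, the linearized decay rate $|k|\sqrt{\bar mf'(\bar m)+|k|^2}$ is the Bogoliubov dispersion relation, as the Schrödinger form of the system [19] suggests. We do not treat nonlocal couplings or the discounted problem.

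Section 1 contains the assumptions and the basic estimates, and Section 2 the large scale analysis of linear systems. The first main result is proved in Section 3. Section 4 gives estimates independent of $T$ in the presence of a defect. The long time behavior is derived in Section 5.

## 1. Notation, assumptions and preliminary estimates

### 1.1 Notation and assumptions

We write $X=(t,x)$ and $\nabla=(\partial_t,D)=(\partial_0,\dots,\partial_d)$, and $\operatorname{Div}$ is the space-time divergence. Balls $B_r(Y)$ are balls of $\mathbb R^{1+d}$. We set $B_r=B_r(0)$, $B_r^+=B_r\cap\{t>0\}$ and $S_T=(0,T)\times\mathbb R^d$. "Periodic" means $\mathbb Z^d$-periodic in $x$, and $\langle\cdot\rangle$ is the average over $\mathbb T^d$.

**Assumptions.** The first two conditions hold throughout.

- **(H)** $H\in C^\infty(\mathbb T^d\times\mathbb R^d)$ and $C^{-1}I\le H_{pp}\le CI$.
- **(F)** $F\in C^\infty(\mathbb T^d\times(0,\infty))$ and $F_m>0$.
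- **(Fb)** $F$ is bounded. This is assumed only where indicated.

An *equilibrium* is a classical solution of the two equations in (1). It is *$K$-regular* if $|Du|\le K$ and $K^{-1}\le m\le K$, and *regular* if this holds for some $K$. Its *current* is

$$\mathbf Q=(m,\,-Dm-mH_p(x,Du)),$$

so that the second equation reads $\operatorname{Div}\mathbf Q=0$.

We use Schauder estimates and the following classical facts.

- **(R1)** If $|\partial_tu+\Delta u|\le C(1+|Du|^2)$ in a cylinder, then $Du$ satisfies local Hölder estimates depending only on $C$ and $\operatorname{osc}u$. They hold down to the lower time, and up to the upper time if the value there is smooth [11, Ch. V].
- **(R2)** For the heat operator with bounded lower order terms, nonnegative subsolutions satisfy local $L^p$–$L^\infty$ bounds for all $p>0$. Nonnegative supersolutions satisfy the weak Harnack inequality in $L^1$. Solutions satisfy Hölder estimates, and the Harnack inequality if they are nonnegative [13, Ch. VI].
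- **(R3)** On bounded time intervals, the fundamental solution of a Fokker–Planck equation with bounded drift has two-sided Gaussian bounds [1].

### 1.2 Preliminary estimates

A *$K$-system* with sources $(h,g)$ is a linear system

$$
-\partial_tv-\Delta v+b\cdot Dv=a\mu+h,\qquad
\operatorname{Div}\mathbf q=0,\qquad
\mathbf q=(\mu,\,-D\mu-b\mu-\Gamma Dv+g),\tag{3}
$$

where $K^{-1}\le a\le K$, $|b|\le K$, and $\Gamma$ is symmetric with $K^{-1}I\le\Gamma\le KI$. We set

$$e=e(v,\mu)=\mu^2+|Dv|^2.$$

The difference of two equilibria solves (3) without sources, $\mathbf q$ being the difference of the currents. Its coefficients are

$$
a=\int_0^1F_m(x,m_s)\,ds,\qquad b=\int_0^1H_p(x,Du_s)\,ds,\qquad\Gamma=\int_0^1m_sH_{pp}(x,Du_s)\,ds,\tag{4}
$$

where $(u_s,m_s)$ is the segment joining the two equilibria. If both are $K$-regular, this is a $K'$-system with $K'$ depending only on $K$, $H$ and $F$.

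A direct computation from (3) gives

$$
\nabla v\cdot\mathbf q+\operatorname{div}(\mu Dv)=-a\mu^2-\Gamma Dv\cdot Dv-h\mu+g\cdot Dv.\tag{5}
$$

Hence, for a compactly supported test function $\eta$,

$$
\int\eta\,(a\mu^2+\Gamma Dv\cdot Dv)=\int v\,\mathbf q\cdot\nabla\eta+\int\mu\,Dv\cdot D\eta+\int\eta\,(g\cdot Dv-h\mu).\tag{6}
$$

In $S_T$, the support of $\eta$ may meet the boundary if $\mu(0)=0$ and $v(T)=0$. If $\mu(0)=0$ and $\eta$ vanishes near $t=T$, then $\int\mathbf q\cdot\nabla\eta=0$, so that any constant may be subtracted from $v$ in (6).

**Lemma 1.1.** *Let $(v,\mu)$ solve a $K$-system.*

*(i) If the system holds in the $1$-neighborhood $\Omega^1$ of a set $\Omega$, then*

$$\int_\Omega|\nabla v|^2+|\mathbf q|^2\le C\int_{\Omega^1}e+h^2+|g|^2.$$

*The same is true for the intersections with $S_T$ if $\mu(0)=0$ and $v(T)=0$. The last condition is void if $T=\infty$.*

*(ii) If the system holds in $B_2(Y)$ without sources, then $e(Y)\le C\int_{B_2(Y)}e$.*

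*Proof.* (i) Let $\eta$ be a cutoff at scale one. Multiply the first equation by $-\eta^2\partial_tv$ and the second by $\eta^2\mu$. The terms on $t=0$ and $t=T$ vanish or have the favorable sign.

(ii) The function $\mu$ and the components of $Dv$ solve forward or backward heat equations whose right-hand sides are divergences of fields bounded by $C\sqrt e$. The gradient of the heat kernel is locally in $L^s$ for $s<\frac{d+2}{d+1}$. So the local integrability of $\sqrt e$ improves by a fixed amount at each step, and reaches $L^\infty$ in finitely many steps. ∎

**Lemma 1.2.** *Let $(v,\mu)$ solve a $K$-system in $S_T$, with $T<\infty$, $\mu(0)=0$ and $v(T)=0$. Assume that $e,h,g$ are bounded and that $h,g\in L^2(S_T)$. Then $v,\nabla v,\mathbf q\in L^2(S_T)$ and*

$$
\int_{S_T}a\mu^2+\Gamma Dv\cdot Dv=\int_{S_T}g\cdot Dv-h\mu.\tag{7}
$$

*Proof.* Let $\eta=\exp(-\varepsilon\sqrt{1+|x|^2})$. Lemma 1.1(i), summed over unit cubes, and the condition $v(T)=0$ give

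$$\int\eta\,(v^2+|\nabla v|^2+|\mathbf q|^2)\le C_T\int\eta\,(e+h^2+|g|^2)<\infty.$$

So (6) holds for this $\eta$. Since $|\nabla\eta|\le\varepsilon\eta$, its first two terms on the right can be absorbed for small $\varepsilon$. This bounds $\int\eta e$ uniformly in $\varepsilon$, and we let $\varepsilon\to0$. ∎

**Lemma 1.3.** *Let $-\partial_tu-\Delta u+H(x,Du)=f$ in $(-2,2)\times\{|x|<4\}$, with $\|f\|_\infty+\|Du\|_{L^2}\le K_0$. Then $Du$ is bounded in a Hölder norm on a fixed neighborhood of the origin, in terms of $K_0$ and $H$. The same holds in any translated cylinder.*

*Proof.* Let $\eta(x)$ be a bump function of mass one. The derivative $\frac d{dt}\int\eta u$ is bounded in $L^1$. By Poincaré's inequality, we may subtract a constant so that $u$ is bounded in $L^2$. Since $H\ge-C$, (R2) bounds $u$ from above in smaller cylinders.

The function $\varphi_\sigma=e^{-\sigma u}$ satisfies

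$$-\partial_t\varphi_\sigma-\Delta\varphi_\sigma=\sigma\varphi_\sigma\,(H-f-\sigma|Du|^2).$$

Up to bounded zero order terms, it is a supersolution for a small $\sigma=\sigma_1$ and a subsolution for a large $\sigma=\sigma_2$. The $L^2$ bound gives a point of $(-\frac32,-\frac54)\times\{|x|<1\}$ where $u\ge-C$. The weak Harnack inequality then bounds $\varphi_{\sigma_1}$ in $L^1((-1,1)\times\{|x|<2\})$. The $L^p$–$L^\infty$ bound with $p=\sigma_1/\sigma_2$ bounds $\varphi_{\sigma_2}$ near the origin. Thus $u$ is bounded there, and (R1) applies. ∎

### 1.3 The ergodic equilibria

Let $\mathcal Z=\mathbb R^d\times(0,\infty)$. A solution of (2) with parameter $z=(P,\rho)\in\mathcal Z$ defines the *ergodic equilibrium*

$$u_z(t,x)=-\lambda t+P\cdot x+\bar u(x),\qquad m_z=\bar m.$$

Its slope is $\Xi(z)=(-\lambda,P)$. The average of its current is denoted by $\bar{\mathbf Q}(z)$, and has first component $\rho$. The *linearized system at $z$* is (3) without sources, with coefficients

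$$a_z=F_m(x,m_z),\qquad b_z=H_p(x,Du_z),\qquad\Gamma_z=m_zH_{pp}(x,Du_z).$$

**Proposition 1.4.** *Assume (Fb). For each $z\in\mathcal Z$, system (2) has a unique solution, which depends smoothly on $z$.*

*For each $\xi\in\mathbb R^{1+d}$, the linearized system at $z$ has a unique solution of the form $v_\xi=\xi\cdot X+\psi_\xi(x)$, $\mu_\xi=\mu_\xi(x)$, with $\psi_\xi,\mu_\xi$ periodic and $\langle\psi_\xi\rangle=0$. If $\mathbf q_\xi$ is its current, the matrix defined by*

$$\mathbf A(z)\xi=-\langle\mathbf q_\xi\rangle$$

*satisfies $\mathbf A(z)\xi\cdot\xi>0$ for $\xi\ne0$.*

*For small $\xi$ there is $z[\xi]\in\mathcal Z$ such that, locally uniformly in $z$,*

$$
|z[\xi]-z|\le C|\xi|,\qquad|Du_{z[\xi]}-Du_z-Dv_\xi|+|m_{z[\xi]}-m_z-\mu_\xi|\le C|\xi|^2.\tag{8}
$$

*Proof.* Replace $F(x,\bar m)$ by a Hölder function $f$ with $|f|\le\sup|F|$. The maximum principle bounds $\lambda$. Integration over $\mathbb T^d$ bounds $\|D\bar u\|_{L^2}$, and Lemma 1.3 then bounds $D\bar u$ in a Hölder norm. By (R2), the invariant density of mass $\rho$ is bounded in a Hölder norm and bounded away from zero. Schauder's fixed point theorem gives a solution, which is smooth. Uniqueness follows by integrating (5) over $\mathbb T^d$ for the difference of two solutions.

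The operator

$$(\psi,\mu)\mapsto\big(-\Delta\psi+b_z\cdot D\psi-a_z\mu,\ -\Delta\mu-\operatorname{div}(b_z\mu+\Gamma_zD\psi)\big)$$

is Fredholm of index zero from $C^{2,\alpha}_0\times C^{2,\alpha}$ to $C^\alpha\times C^\alpha_0$, where the subscript means zero average. It is injective by (5), hence invertible. This gives $(v_\xi,\mu_\xi)$. Averaging (5),

$$\mathbf A\xi\cdot\xi=\langle a_z\mu_\xi^2+\Gamma_zDv_\xi\cdot Dv_\xi\rangle.$$

If this vanishes, then $Dv_\xi=0$ and $\mu_\xi=0$, so that $\xi=0$.

By the implicit function theorem, there is a smooth family of ergodic equilibria with slopes $\Xi(z)+\xi$, whose derivative at $\xi=0$ is $(v_\xi,\mu_\xi)$. Let $z[\xi]$ be their parameters. Since $\partial\rho/\partial\xi_0=-\mathbf A_{00}\neq0$, the map $\xi\mapsto z[\xi]$ is a local diffeomorphism. The remaining assertions follow. ∎

## 2. Linear systems at large scales

Fix a connected open set $\Omega\subset\mathbb R^{1+d}$, points $Y_n$ and radii $R_n\to\infty$. For a function $\phi$, which may depend on $n$, we write $\phi^\sharp(X)=\phi(Y_n+R_nX)$. If $\phi$ is a fixed periodic function of $x$, then $\phi^\sharp\rightharpoonup\langle\phi\rangle$.

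**Lemma 2.1.** *Let $(v_n,\mu_n)$ solve $K$-systems in $Y_n+R_n\Omega$. Assume that $e_n^\sharp$ is bounded in $L^1_{loc}(\Omega)$ and that $h_n^\sharp,g_n^\sharp\to0$ in $L^2_{loc}(\Omega)$. Up to a subsequence and additive constants,*

$$V_n:=v_n^\sharp/R_n\rightharpoonup V\ \text{ in }H^1_{loc},\qquad\mathbf q_n^\sharp\rightharpoonup\mathbf q\ \text{ in }L^2_{loc},\qquad\operatorname{Div}\mathbf q=0.$$

*Moreover, with $C$ depending only on $K$ and $d$,*

$$
\limsup_n\int\eta\,e_n^\sharp\le-C\int\eta\,\nabla V\cdot\mathbf q\qquad\text{for all }0\le\eta\in C_c^\infty(\Omega),\tag{9}
$$

$$
|\nabla V|^2+|\mathbf q|^2\le-C\,\nabla V\cdot\mathbf q\qquad\text{a.e. in }\Omega.\tag{10}
$$

*Proof.* Compactness follows from Lemma 1.1(i). Rescale (6). The term containing $\mu Dv$ carries a factor $R_n^{-1}$, and the source terms tend to zero. Since $V_n\to V$ strongly in $L^2_{loc}$,

$$\int V_n\,\mathbf q_n^\sharp\cdot\nabla\eta\to\int V\,\mathbf q\cdot\nabla\eta=-\int\eta\,\nabla V\cdot\mathbf q.$$

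This proves (9). If $\eta=1$ near a closed ball $B$, Lemma 1.1(i) and lower semicontinuity give

$$\int_B|\nabla V|^2+|\mathbf q|^2\le-C\int\eta\,\nabla V\cdot\mathbf q.$$

Let $\eta$ decrease to $\mathbf 1_B$ and apply Lebesgue's differentiation theorem. ∎

**Lemma 2.2.** *Assume in addition (Fb), and that $(a_n-a_z)^\sharp$, $(b_n-b_z)^\sharp$ and $(\Gamma_n-\Gamma_z)^\sharp$ tend to zero locally in measure, for some $z\in\mathcal Z$. Then $\mathbf q=-\mathbf A(z)\nabla V$. For all $\xi$ and all $0\le\eta\in C_c^\infty(\Omega)$,*

$$
\limsup_n\int\eta\,e(v_n-v_\xi,\mu_n-\mu_\xi)^\sharp\le C\int\eta\,|\nabla V-\xi|^2.\tag{11}
$$

*Proof.* The pair $(v_\xi,\mu_\xi)$ solves the $n$-th system, with unchanged current and with sources

$$h=(b_n-b_z)\cdot Dv_\xi-(a_n-a_z)\mu_\xi,\qquad g=(b_n-b_z)\mu_\xi+(\Gamma_n-\Gamma_z)Dv_\xi.$$

After rescaling, these sources tend to zero in $L^2_{loc}$. Lemma 2.1, applied to the difference, gives

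$$|\mathbf q+\mathbf A\xi|^2\le-C(\nabla V-\xi)\cdot(\mathbf q+\mathbf A\xi)\quad\text{a.e.}$$

By density and continuity in $\xi$, the exceptional set can be chosen independent of $\xi$. Taking $\xi=\nabla V(X)$ gives $\mathbf q=-\mathbf A\nabla V$. Then (11) follows from (9). ∎

## 3. Algebraic rate of convergence for regular equilibria

**Theorem 3.1.** *Assume (H) and (F). For $K\ge1$ and $\beta\in(0,1)$, there are constants $C$ and $R_0$ with the following property. If $(u,m)$ is a $K$-regular equilibrium in $B_R(Y)$, with $R\ge R_0$, then there is an ergodic equilibrium $(u_z,m_z)$ such that*

$$
|Du-Du_z|(X)+|m-m_z|(X)\le C\Big(\frac{1+|X-Y|}{R}\Big)^{\beta}\qquad\forall X\in B_R(Y).\tag{12}
$$

For an equilibrium in $S_T$ and $Y=(t,x)$, one can take $R=\min(t,T-t)$.

**Corollary 3.2.** *Assume (H) and (F). Every regular equilibrium in $\mathbb R\times\mathbb R^d$ is an ergodic equilibrium, up to a constant added to $u$.*

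*Proof.* Let $R\to\infty$ in (12), with $Y=0$. Then $(Du,m)$ is a locally uniform limit of periodic functions independent of $t$, so it has the same properties. By the first equation, $\partial_tu$ is periodic and independent of $t$. Its gradient $\partial_tDu$ vanishes, so it is constant. ∎

In the next two subsections we assume (Fb). The distance to an ergodic equilibrium is measured by

$$\mathcal E(Y,r,z)=\Big(\frac1{|B_r|}\int_{B_r(Y)}|Du-Du_z|^2+|m-m_z|^2\Big)^{1/2}.$$

### 3.1 Estimates near an ergodic equilibrium

**Proposition 3.3.** *Fix $K$, $\beta\in(0,1)$ and a compact set $\mathcal K\subset\mathcal Z$. There are $\varepsilon_1,C>0$ and a compact set $\mathcal K'\subset\mathcal Z$ such that the following holds for every $K$-regular equilibrium in $B_r(Y)$, with $r\ge2$, and every $z\in\mathcal K$.*

*(i) If $\mathcal E(Y,r,z)\le\varepsilon\le\varepsilon_1$, there is $z_*\in\mathcal K'$ such that*

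$$|z_*-z|\le C\varepsilon,\qquad\mathcal E(Y,s,z_*)\le C\varepsilon\,(s/r)^\beta\quad\text{for }2\le s\le r.$$

*(ii) In all cases, $|Du-Du_z|(Y)+|m-m_z|(Y)\le C\,\mathcal E(Y,r,z)$.*

*Proof.* Let $\mathcal K'$ be a compact neighborhood of $\mathcal K$. We claim that there are $\theta\in(0,\frac18)$ and $\varepsilon_0,r_0,C_1>0$ such that, if $r\ge r_0$, $z\in\mathcal K'$ and $\mathcal E(Y,r,z)\le\varepsilon\le\varepsilon_0$, then some $z'$ satisfies

$$|z'-z|\le C_1\varepsilon,\qquad\mathcal E(Y,\theta r,z')\le\theta^\beta\varepsilon.$$

The constants $\theta$ and $C_1$ are fixed below. If no $\varepsilon_0,r_0$ exist, there are counterexamples with $r_n\to\infty$, $\varepsilon_n\to0$ and $z_n\to z$. The pairs

$$(v_n,\mu_n)=\varepsilon_n^{-1}(u_n-u_{z_n},\,m_n-m_{z_n})$$

satisfy the assumptions of Lemma 2.2 in $\Omega=B_1$, with $R_n=r_n$. Indeed, the coefficients (4) approach those at $z$ in measure because $\varepsilon_n\to0$.

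The limit $V$ solves $\operatorname{Div}(\mathbf A(z)\nabla V)=0$, and $\|\nabla V\|_{L^2(B_{1/2})}\le C$. So $\xi=\nabla V(0)$ satisfies $|\xi|\le C$, and $|\nabla V-\xi|\le C\theta$ in $B_{2\theta}$. Put $z_n'=z_n[\varepsilon_n\xi]$. By (8) and (11),

$$|z_n'-z_n|\le C_1\varepsilon_n,\qquad\limsup_n\varepsilon_n^{-1}\mathcal E(Y_n,\theta r_n,z_n')\le C_2\theta,$$

where $C_1,C_2$ depend only on $K$, $\mathcal K'$ and the data. Choosing $C_2\theta<\theta^\beta$ gives a contradiction, and the claim is proved.

Iterate the claim at the radii $r_k=\theta^kr$, up to the first index $k_*$ with $r_{k_*}<r_0$. This gives parameters $z_k$, starting from $z$, with

$$\mathcal E(Y,r_k,z_k)\le\theta^{k\beta}\varepsilon,\qquad|z_{k+1}-z_k|\le C_1\theta^{k\beta}\varepsilon.$$

They stay in $\mathcal K'$ if $\varepsilon_1$ is small. With $z_*=z_{k_*}$ we have $|z_k-z_*|\le C\theta^{k\beta}\varepsilon$, and (i) follows.

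Assertion (ii) is trivial if $\mathcal E(Y,r,z)>\varepsilon_1$. Otherwise it follows from (i) with $s=2$ and Lemma 1.1(ii). ∎

### 3.2 Estimates without smallness

Let $\mathcal K_K=\{|P|\le K,\ K^{-1}\le\rho\le K\}$.

**Lemma 3.4.** *For every $K$ and $\varepsilon>0$ there are $\theta_1\in(0,1)$ and $R_1$ such that each $K$-regular equilibrium in $B_R(Y)$, with $R\ge R_1$, satisfies $\mathcal E(Y,\theta_1R,z)\le\varepsilon$ for some $z\in\mathcal K_K$.*

*Proof.* Consider $K$-regular equilibria $(u_n,m_n)$ in $B_{R_n}(Y_n)$, with $R_n\to\infty$. Apply Lemma 2.1 in $B_1$ to their difference with an ergodic equilibrium. Along a subsequence and up to constants,

$$u_n^\sharp/R_n\rightharpoonup W,\qquad\mathbf Q_n^\sharp\rightharpoonup\mathbf Q=(\rho,J),\qquad\operatorname{Div}\mathbf Q=0.$$

The field $\mathbf z=(DW,\rho)$ takes its values in the convex set $\mathcal K_K$. By (10), used for a countable dense set of parameters, we have for almost every $X$ and all $z'\in\mathcal K_K$

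$$
|\nabla W-\Xi(z')|^2+|\mathbf Q-\bar{\mathbf Q}(z')|^2\le-C\,(\nabla W-\Xi(z'))\cdot(\mathbf Q-\bar{\mathbf Q}(z')).\tag{13}
$$

Take $z'=\mathbf z(X)$. The first factor on the right then has zero spatial components, and the second has zero time component. Hence

$$\nabla W=\Xi(\mathbf z),\qquad\mathbf Q=\bar{\mathbf Q}(\mathbf z)\qquad\text{a.e.}$$

In particular $W$ is Lipschitz continuous, with a constant controlled by $K$.

Next take $z'=\mathbf z(X+X')$, for a small vector $X'$. The increments

$$\xi=\nabla W(\cdot+X')-\nabla W,\qquad q=\mathbf Q-\mathbf Q(\cdot+X')$$

satisfy $|\xi|^2+|q|^2\le C\,\xi\cdot q$. Therefore $q=\mathbf a\,\xi$ for a measurable, bounded and uniformly elliptic matrix field $\mathbf a$. One may take $\mathbf a=I$ where $\xi=0$, and elsewhere

$$\mathbf a=I-\frac{\xi\xi^{\top}}{|\xi|^2}+\frac{q\xi^{\top}-\xi q^{\top}}{|\xi|^2}+\frac{(q\cdot\xi)\,\xi\xi^{\top}}{|\xi|^4}.$$

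So the bounded functions $(W(\cdot+X')-W)/|X'|$ solve uniformly elliptic equations in divergence form. By the De Giorgi–Nash theorem [10, Theorem 8.24], $\|\nabla W\|_{C^\alpha(B_{1/2})}\le C$, with $\alpha$ and $C$ depending only on $K$ and the data. Since $|q|\le C|\xi|$, the same bound holds for $\mathbf Q$ and $\mathbf z$.

Finally, (9) applied to the difference with the ergodic equilibrium of parameter $\mathbf z(0)$ gives

$$\limsup_n\mathcal E(Y_n,\theta R_n,\mathbf z(0))\le C_3\theta^\alpha\qquad\text{for }\theta<\tfrac14.$$

The constant $C_3$ does not depend on the sequence. Fix $\theta_1$ with $C_3\theta_1^\alpha<\varepsilon$. The existence of $R_1$ follows by contradiction. ∎

### 3.3 Proof of Theorem 3.1

Assume first (Fb). Lemma 3.4 and Proposition 3.3(i) give a parameter $z$, in a fixed compact set, such that

$$\mathcal E(Y,s,z)\le C(s/R)^\beta\qquad\text{for }2\le s\le\theta_1R.$$

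Given $X$, put $s=2+|X-Y|$. If $2s>\theta_1R$, then (12) is trivial. Otherwise $\mathcal E(X,s,z)\le C\,\mathcal E(Y,2s,z)$, and Proposition 3.3(ii) gives (12).

For general $F$, replace $F(x,m)$ by $F(x,\pi(m))$. Here $\pi$ is smooth, $\pi'>0$, the range of $\pi$ is relatively compact in $(0,\infty)$, and $\pi(m)=m$ on $[\frac1{2K},2K]$. The pair $(u,m)$ is an equilibrium for this bounded coupling. For large $R$, estimate (12) on one period cell shows that $\frac1{2K}\le m_z\le2K$. So $(u_z,m_z)$ is also an ergodic equilibrium for $F$. ∎

**Corollary 3.5.** *Assume (H), (F) and (Fb). Let $(u,m)$ be a $K$-regular equilibrium in $S_T$ such that $Du$ and $m$ are $L\mathbb Z^d$-periodic, for some integer $L\ge1$. Let $z$ be the spatial average of $(Du,m)$, which does not depend on $t$. Then*

$$|Du-Du_z|+|m-m_z|\le C\big(e^{-\gamma t/L}+e^{-\gamma(T-t)/L}\big),$$

*with $C,\gamma>0$ independent of $L$ and $T$.*

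*Proof.* The difference $(v,\mu)$ with $(u_z,m_z)$ is $L$-periodic, and $\mu$ has zero average. Fix $t$ with $s_0:=\min(t,T-t)\ge2L$, the other case being trivial. Set

$$I(s)=\int_{t-s}^{t+s}\int_{[0,L]^d}e.$$

By (5) and Poincaré's inequality,

$$I(s)\le-C\Big[\int_{[0,L]^d}v\mu\Big]_{t-s}^{t+s}\le CL\,I'(s)\le CL^{d+1}.$$

Hence $I(2L)\le CL^{d+1}e^{-2\gamma s_0/L}$ for some $\gamma>0$. Apply Proposition 3.3(ii) with $r=2L$. ∎

## 4. Uniform estimates in the presence of a defect

From now on we assume (Fb) and the following condition on the data.

- **(D)** $G$ is smooth and periodic. The functions $m_0$ and $m_0^\flat$ are smooth and positive, $m_0^\flat$ is periodic, and $m_0-m_0^\flat$ has compact support.

We set $M=\int(m_0-m_0^\flat)$ and $\bar z=(0,\langle m_0^\flat\rangle)$. The solution of (2) at $\bar z$ is denoted by $(\bar\lambda,\bar u,\bar m)$. The objects $v_\xi,\psi_\xi,\mu_\xi,\mathbf q_\xi$ and $\mathbf A$ are taken at $\bar z$. We let $T\ge8$. Constants depend on the data, and not on $T$ unless this is indicated.

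### 4.1 Existence and a regularity criterion

For each $T$, system (1) has a unique regular solution. To see this, replace $F(x,m)$ by a continuous function $f$ with $|f|\le\sup|F|$. The maximum principle and (R1) bound $u$ and a Hölder norm of $Du$, in terms of $T$. By (R2) and (R3), $m$ is Hölder continuous and lies between two positive constants depending on $T$. So the map $f\mapsto F(x,m)$ is continuous and compact for locally uniform convergence, and it has a fixed point. Uniqueness follows from Lemma 1.2.

By Schauder estimates, all derivatives of a $K$-regular solution of (1) are bounded in terms of $K$ and the data.

**Lemma 4.1.** *Let $(u,m)$ be the regular solution of (1). Suppose that, for some $K_0$:*

*(a) $\int_{B_1(X)\cap S_T}(|Du|^2+m)\le K_0$ for all $X$;*

*(b) for all $t\in[2,T]$ and all $x$, we have $m\ge K_0^{-1}$ at some point of $[t-1,t-\frac12]\times\{y:|y-x|\le K_0\}$.*

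*Then $(u,m)$ is $K$-regular, with $K$ depending only on $K_0$ and the data.*

*Proof.* Lemma 1.3 bounds $Du$ for $2\le t\le T-2$. Near $t=T$, compare $u$ with $G\pm C(T-t)$. On $[0,3]$, compare $u$ with $\psi\pm C(4-t)$, where $\psi$ is a mollification of the Lipschitz function $u(3,\cdot)$. In both regions the local oscillation of $u$ is bounded, and (R1) bounds $Du$.

The drift is now bounded. For $t\le2$, the bounds on $m$ follow from (R3). For $t\ge2$, the upper bound follows from (a) and (R2), and the lower bound from (b) and the Harnack inequality. ∎

### 4.2 The periodic problem

Let $(u^{\flat,T},m^{\flat,T})$ be the solution of (1) with initial density $m_0^\flat$. It is periodic by uniqueness. The next statement is the counterpart, in our setting, of results of [6, 9].

**Proposition 4.2.** *The pair $(u^{\flat,T},m^{\flat,T})$ is $K$-regular with $K$ independent of $T$, and*

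$$
|Du^{\flat,T}-D\bar u|+|m^{\flat,T}-\bar m|\le C\big(e^{-\gamma t}+e^{-\gamma(T-t)}\big).\tag{14}
$$

*Moreover $(u^{\flat,T}-\bar\lambda T,\,m^{\flat,T})$ converges locally uniformly as $T\to\infty$.*

*Proof.* Let $\zeta_0:[0,\infty)\to[0,1]$ be smooth, with $\zeta_0(0)=1$ and $\zeta_0=0$ on $[1,\infty)$. The pair

$$\bar u+\bar\lambda(T-t)+\zeta_0(T-t)(G-\bar u),\qquad\bar m+\zeta_0(t)(m_0^\flat-\bar m)$$

has the correct initial and terminal data. Since $m_0^\flat-\bar m$ is a periodic divergence, the difference $(v,\mu)$ between $(u^{\flat,T},m^{\flat,T})$ and this pair solves (3)–(4), with bounded periodic sources supported in $\{t\le1\}\cup\{t\ge T-1\}$. We have $a>0$, $\Gamma\ge C^{-1}I$ and $\langle|\mu|\rangle\le2\langle m_0^\flat\rangle$. Integrating (5) therefore gives $\int_0^T\langle|Dv|^2\rangle\le C$. Together with conservation of mass, this verifies (a) and (b) in Lemma 4.1. Corollary 3.5 then gives (14).

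Let $T\le T'\le T+1$. Compare the two solutions on $[0,T/2]$, where they have the same initial density. Compare them also on their last $T/2$ units of time, after aligning the terminal times. By (5) and (14), each of the two differences satisfies $\int\langle e\rangle\,dt\le Ce^{-\gamma T}$. Moreover $|\frac d{dt}\langle v\rangle|\le C\langle e\rangle^{1/2}$. On the remaining interval, of length $T'-T$, we have $\frac d{dt}\langle u^{\flat,T'}\rangle=-\bar\lambda+O(e^{-\gamma T/2})$.

It follows that $\langle u^{\flat,T}(0)\rangle-\bar\lambda T$ changes by an exponentially small amount from $T$ to $T'$. The same is true of $(Du^{\flat,T},m^{\flat,T})$ in $L^2((0,T/2)\times\mathbb T^d)$. These errors are summable, and the uniform smoothness gives the convergence. ∎

### 4.3 The effective problem

Let $a_0=\mathbf A_{00}$, and define $\mathsf c_\pm\in\mathbb R^d$, a matrix $\Sigma$ and a function $\sigma$ by

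$$
(\mathsf c_\pm)_i=\frac{\mathbf A_{0i}\pm\mathbf A_{i0}}{2a_0},\qquad
\Sigma_{ij}=\frac{\mathbf A_{ij}+\mathbf A_{ji}}{2a_0}-(\mathsf c_+)_i(\mathsf c_+)_j,\qquad
\sigma(k)=\sqrt{\Sigma k\cdot k},
$$

where $1\le i,j\le d$. The matrix $\Sigma$ is positive definite, being a Schur complement. We set

$$\kappa=0\quad\text{if }d\ge2,\qquad\kappa=\frac{\sqrt\Sigma}{\pi a_0(\Sigma+\mathsf c_-^2)}\quad\text{if }d=1.$$

For instance, if $H=|p|^2/2$ and $F=f(m)$, then $\mathsf c_\pm=0$ and $\Sigma=\bar mf'(\bar m)I$. In dimension one this gives $\kappa=\pi^{-1}\sqrt{f'(\bar m)/\bar m}$.

Let $\mathcal N_T$ be the solution of

$$\operatorname{Div}(\mathbf A\nabla\mathcal N_T)=0\ \text{ in }S_T,\qquad-(\mathbf A\nabla\mathcal N_T)_0=\delta_0\ \text{ on }t=0,\qquad\mathcal N_T=0\ \text{ on }t=T,$$

whose Fourier transform in $x$ is

$$
\widehat{\mathcal N}_T(t,k)=e^{-it\,\mathsf c_+\cdot k}\,\frac{\sinh((T-t)\sigma)}{a_0\big(\sigma\cosh T\sigma-i\,\mathsf c_-\cdot k\,\sinh T\sigma\big)}.\tag{15}
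$$

Fix an even function $\nu\in C_c^\infty(\mathbb R^d)$ of integral one, and put $\nu_\ell=\ell^{-d}\nu(\cdot/\ell)$.

**Lemma 4.3.** *For $j\ge1$, uniformly in $T$ and $\ell$,*

$$
|\nabla^j\mathcal N_T|\le C_j|X|^{1-d-j},\qquad|\nabla^j(\mathcal N_T*\nu_\ell)|\le C_j(\ell+|X|)^{1-d-j}\qquad\text{in }S_T.\tag{16}
$$

*As $T\to\infty$, $\mathcal N_T-\kappa\log T$ converges to a function $\mathcal N_\infty$, smoothly away from the origin. The convolutions with $\nu_\ell$ converge locally smoothly on $\{t\ge0\}$. We have $-(\mathbf A\nabla\mathcal N_\infty)_0=\mathcal C_t$. If $d\ge2$, then $\mathcal N_\infty$ is homogeneous of degree $1-d$. If $d=1$, then $\mathcal N_\infty(rX)=\mathcal N_\infty(X)-\kappa\log r$.*

*Proof.* Divide the numerator and the denominator of (15) by $e^{T\sigma}/2$. The denominator becomes a symbol of order one, uniformly in $T$, with real part at least $a_0\sigma$. So the transform of a derivative of order $j$ has $k$-derivatives of order $n$ bounded by $C|k|^{j-1-n}e^{-ct|k|}$.

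Split this transform dyadically and integrate by parts. The frequencies $|k|\sim2^i$ contribute at most

$$C_n\,2^{i(d+j-1)}\big(1+2^i(\ell+|X|)\big)^{-n}$$

for every $n$, where $\ell=0$ if there is no convolution. Summing over $i$ gives (16).

The multiplier (15) converges to

$$\frac{e^{-t(\sigma+i\mathsf c_+\cdot k)}}{a_0(\sigma-i\mathsf c_-\cdot k)}.$$

By dominated convergence in the dyadic sums, the derivatives converge. So does $\mathcal N_T$ itself when $d\ge2$. The limit of $-(\mathbf A\nabla\mathcal N_T)_0$ has Fourier transform $e^{-t(\sigma+i\mathsf c_+\cdot k)}$, which is that of $\mathcal C_t$.

If $d=1$, put $s=\sqrt\Sigma$. Then

$$(\mathcal N_T*\nu_\ell)(0,0)=\frac1\pi\int_0^\infty\hat\nu(\ell k)\,\phi(Tk)\,\frac{dk}k,\qquad\phi(y)=\frac{s\tanh sy}{a_0(s^2+\mathsf c_-^2\tanh^2sy)}.$$

The function $\phi$ is $O(y)$ at zero and tends exponentially to $\pi\kappa$ at infinity. So this expression equals $\kappa\log T+\text{const}+o(1)$. The scaling relations follow from $\mathcal N_T(X)=T^{1-d}\mathcal N_1(X/T)$. ∎

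### 4.4 Estimates for the nonlinear system

We build an approximate solution which carries the mass $M$ away. It depends on a large length $\ell$ and a small time $\tau$, both independent of $T$. Let

$$V=M\,\mathcal N_T*\nu_\ell.$$

Since $m_0-m_0^\flat-M\nu_\ell$ has compact support and zero integral, it equals $\operatorname{div}\omega$ for some $\omega\in C_c^\infty(\mathbb R^d;\mathbb R^d)$.

Denote by $\psi_i$ and $\mathbf q_i$ the functions $\psi_\xi$ and $\mathbf q_\xi$ for the $i$-th basis vector $\xi$, with $0\le i\le d$. Solve $\Delta\phi_i=\mathbf q_i-\langle\mathbf q_i\rangle$ on $\mathbb T^d$. Then $\operatorname{Div}\phi_i=0$, and the skew-symmetric periodic matrix $\Theta_i^{kl}=\partial_l\phi_i^k-\partial_k\phi_i^l$ satisfies

$$\operatorname{Div}\Theta_i=\mathbf q_i-\langle\mathbf q_i\rangle.$$

Let $\zeta(t)=\zeta_1(t)\zeta_1(T-t)$, where the smooth function $\zeta_1$ vanishes near $0$ and equals $1$ on $[1,\infty)$. Let $\zeta_\tau(t)=\zeta_0(t/\tau)$, with $\zeta_0$ as in Proposition 4.2. Summing over $i$, define

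$$
\hat v=V+\zeta\,\partial_iV\,\psi_i,\qquad
\hat{\mathbf q}=(\hat\mu,\hat\jmath)=-\mathbf A\nabla V+\operatorname{Div}(\zeta\,\partial_iV\,\Theta_i)+(\zeta_\tau\operatorname{div}\omega,\,-\zeta_\tau'\,\omega).\tag{17}
$$

Each of the three terms of $\hat{\mathbf q}$ is divergence free. Also $\hat v(T)=0$ and $\hat\mu(0)=m_0-m_0^\flat$. Put

$$\tilde u=u^{\flat,T}+\hat v,\qquad\tilde m=m^{\flat,T}+\hat\mu.$$

By (16), $\tilde m=m^{\flat,T}+\zeta_\tau(m_0-m_0^\flat)+O(\ell^{-d})$. Since $m^{\flat,T}(t)=m_0^\flat+O(t)$, there is $c_0>0$ such that $c_0\le\tilde m\le c_0^{-1}$ for all large $\ell$ and small $\tau$.

The difference

$$w=u^T-\tilde u,\qquad\mu=m^T-\tilde m$$

satisfies $w(T)=0$ and $\mu(0)=0$. It solves (3)–(4) with sources

$$
\begin{aligned}
-h&=-\partial_t\hat v-\Delta\hat v+H(x,D\tilde u)-H(x,Du^{\flat,T})-F(x,\tilde m)+F(x,m^{\flat,T}),\\
-g&=\hat\jmath+D\hat\mu+\tilde mH_p(x,D\tilde u)-m^{\flat,T}H_p(x,Du^{\flat,T}).
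\end{aligned}
$$

We now estimate these sources. Let $1\le t\le T-1$. At the point $X$, the quantities $\nabla\hat v$, $\Delta\hat v$, $\hat{\mathbf q}$ and $D\hat\mu$ agree with those of $(v_\xi,\mu_\xi)$, for $\xi=\nabla V(X)$, up to $O(|\nabla^2V|+|\nabla^3V|)$. The pair $(v_\xi,\mu_\xi)$ solves the linearized system at $\bar z$. So Taylor's formula, (14) and (16) give

$$
|h|+|g|\le C(\ell+|X|)^{-d-1}+C\big(e^{-\gamma t}+e^{-\gamma(T-t)}\big)(\ell+|X|)^{-d},\tag{18}
$$

with $C$ independent of $\ell$ and $\tau$.

In the two remaining time strips, every term is $O((\ell+|X|)^{-d})$ outside the set $\mathcal D=[0,\tau]\times\operatorname{supp}\omega$. Thus (18) holds in all of $S_T\setminus\mathcal D$. In $\mathcal D$ we have $|h|\le C$, independently of $\tau$, and $|g|\le C(\ell,\tau)$. Once $\ell$ and $\tau$ are fixed, integration gives

$$
\int_{S_T}h^2+|g|^2\le C,\qquad\int_{S_T\setminus B_R}h^2+|g|^2\le CR^{-d}\quad\text{for }1\le R\le T.\tag{19}
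$$

**Proposition 4.4.** *For suitable $\ell$ and $\tau$, one has $\int_{S_T}e(w,\mu)\le C$. The solution $(u^T,m^T)$ is $K$-regular with $K$ independent of $T$.*

*Proof.* For fixed $T$ the solution is regular, so (7) holds. Its left-hand side has lower bounds that do not depend on $T$:

$$a\mu^2=\big(F(x,m^T)-F(x,\tilde m)\big)\mu\ge c_1\min(\mu^2,|\mu|),\qquad\Gamma\ge c_1(1+m^T)I.$$

Here $c_1>0$ depends only on $c_0$, $H$ and $F$. Fix $\ell$ so large that $|h|\le c_1/2$ outside $\mathcal D$. There we have

$$|h\mu|\le\tfrac{c_1}2\min(\mu^2,|\mu|)+Ch^2.$$

Set $\mathcal I=\int_{S_T}\min(\mu^2,|\mu|)+(1+m^T)|Dw|^2$. By (7) and Young's inequality,

$$\mathcal I\le C(\tau)+C\int_{\mathcal D}m^T,$$

where the last constant is independent of $\tau$.

Let $y(t)=\int e^{-\sqrt{1+|x|^2}}m^T(t)\,dx$. The Fokker–Planck equation gives

$$y'\le Cy+C\sqrt y\,\Big(\int m^T|Dw|^2dx\Big)^{1/2}.$$

So $y\le C(1+\tau\mathcal I)$ on $[0,\tau]$, and $\int_{\mathcal D}m^T\le C\tau(1+\tau\mathcal I)$. Fixing $\tau$ small, we obtain $\mathcal I\le C$.

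This implies (a) in Lemma 4.1. It also bounds the measure of the set $\{m^T<c_0/2\}$, which implies (b). So the solution is uniformly regular, and then $\int e\le C\mathcal I\le C$. ∎

## 5. The long time behavior

**Theorem 5.1.** *Assume (H), (F), (Fb) and (D). For $T\ge8$, system (1) has a unique regular solution $(u^T,m^T)$, which is $K$-regular with $K$ independent of $T$. Moreover:*

*(i) As $T\to\infty$, the pair $(u^T-\bar\lambda T-\kappa M\log T,\ m^T)$ converges locally uniformly in $[0,\infty)\times\mathbb R^d$ to a regular equilibrium $(u^\infty,m^\infty)$. In particular, $u^T(0,\cdot)-\bar\lambda T$ converges if and only if $d\ge2$ or $M=0$.*

*(ii) Let $8\le T\le\infty$, $1\le t\le T/2$, $x\in\mathbb R^d$ and $\xi=M\nabla\mathcal N_T(t,x)$. Then*

$$|m^T(t,x)-\bar m(x)-\mu_\xi(x)|+|Du^T(t,x)-D\bar u(x)-Dv_\xi(x)|\le C\,t^{-d-\frac1{d+3}}.$$

*Consequently, for $t\ge1$ and uniformly in $x$,*

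$$\int_{x+[0,1]^d}\big(m^\infty(t,y)-\bar m(y)\big)dy=M\,\mathcal C_t(x)+O\big(t^{-d-\frac1{d+3}}\big).$$

*(iii) The limit $\chi(\cdot,m_0):=u^\infty(0,\cdot)$ satisfies, for $R\ge1$,*

$$\Big(R^{-d}\int_{R<|x|<2R}\big|\chi(x,m_0)-\chi(x,m_0^\flat)-M\,\mathcal N_\infty(0,x)\big|^2dx\Big)^{1/2}\le CR^{\frac12-d}.$$

The first assertion was proved in Section 4. The others rest on the decay of the error $(w,\mu)$ at infinity.

### 5.1 Decay of the energy

**Proposition 5.2.** *Let $E(R)=\int_{S_T\setminus B_R}e(w,\mu)$. Then $E(R)\le CR^{-d}$ for $1\le R\le T$.*

*Proof.* It suffices to find $\theta\ge20$, $R_0$ and $C_1$ such that

$$
E(\theta R)\le\tfrac12\theta^{-d}E(R)+C_1R^{-d}\qquad\text{whenever }R_0\le R\le\frac T{2\theta}.\tag{20}
$$

Indeed, $E$ is nonincreasing and bounded by Proposition 4.4, so the result follows by iteration. The value of $\theta$ is fixed at the end, and the constants below do not depend on it. If no $R_0,C_1$ exist, there are horizons $T_n$ and radii $R_n\to\infty$ for which (20) fails with $C_1=n$. In particular $E(R_n)\ge nR_n^{-d}$.

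*Step 1: the limit problem.* Divide $(w,\mu)$ by $(E(R_n)/R_n^{d+1})^{1/2}$ and rescale as in Section 2, with $Y_n=0$. We may assume that $T_n/R_n\to\bar T\in[2\theta,\infty]$. By (19), the rescaled sources tend to zero in $L^2$ outside $B_1$.

Let $W_n$ and $\mathbf q_n$ be the rescaled function and current, extended by zero for $t>T_n/R_n$. By Lemma 1.1(i), $\nabla W_n$ and $\mathbf q_n$ are bounded in $L^2(\{t>0\}\setminus B_2)$. Let $\nabla W$ and $\mathbf q$ be weak limits. Proposition 4.4, (14) and (16) show that the coefficients converge locally in measure to those at $\bar z$. So $\mathbf q=-\mathbf A\nabla W$ by Lemma 2.2.

Let $\mathcal H$ be the Hilbert space, modulo constants, of functions $\phi$ on $\{t>0\}$ such that $\nabla\phi\in L^2$ and $\nabla\phi=0$ for $t>\bar T$. Smooth functions with compact support in $[0,\bar T)\times\mathbb R^d$ are dense in $\mathcal H$.

Before passing to the limit, the current is divergence free in the whole slab and its first component vanishes at $t=0$. So it is orthogonal to the gradients of these test functions. We may pass to the limit for test functions that are constant on $B_2^+$. By density,

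$$
\int\mathbf A\nabla W\cdot\nabla\phi=0\qquad\text{for all }\phi\in\mathcal H\text{ that are constant on }B_3^+.\tag{21}
$$

This identity says in particular that $W$ carries no net flux, because the mass $M$ has been removed in (17).

*Step 2: decay of the limit.* Let $\mathcal A=B_\theta^+\setminus B_{\theta/2}$ and $\mathbf f=\mathbf 1_{\mathcal A}\nabla W$. By the Lax–Milgram lemma, there is $\Psi\in\mathcal H$ with

$$\int\mathbf A\nabla\phi\cdot\nabla\Psi=\int\mathbf f\cdot\nabla\phi\quad\forall\phi\in\mathcal H,\qquad\|\nabla\Psi\|_{L^2}\le C\|\mathbf f\|_{L^2}.$$

In $B_{\theta/2}^+$, the function $\Psi$ solves a homogeneous conormal problem with constant coefficients. Tangential differentiation, the Caccioppoli inequality and the equation control all its derivatives in $B_{\theta/4}^+$. Hence

$$\sup_{B_4^+}|\nabla\Psi|\le C\theta^{-(d+1)/2}\|\mathbf f\|_{L^2}.$$

Let $\eta$ be smooth, with $\eta=0$ on $B_3$ and $\eta=1$ outside $B_4$. Let $c_W,c_\Psi$ be the averages of $W,\Psi$ on $B_4^+\setminus B_3$, and put

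$$\phi_1=\eta(W-c_W)+c_W,\qquad\phi_2=\eta(\Psi-c_\Psi)+c_\Psi.$$

Both functions belong to $\mathcal H$. By (21),

$$\|\mathbf f\|_{L^2}^2=\int\big(\mathbf A\nabla\phi_1\cdot\nabla\Psi-\mathbf A\nabla W\cdot\nabla\phi_2\big).$$

The integrand vanishes outside $B_4^+\setminus B_3$. By Poincaré's inequality, the integral is at most $C\sup_{B_4^+}|\nabla\Psi|$. Therefore

$$\int_{\mathcal A}|\nabla W|^2\le C\theta^{-d-1}.$$

*Step 3: conclusion.* Now take $0\le\eta\le1$ with $\eta=0$ on $B_{\theta/2}$, $\eta=1$ outside $B_\theta$, and $|\nabla\eta|\le C/\theta$. Subtracting from (7) the identity (6) for $1-\eta$, we see that (6) holds for this $\eta$ in the rescaled variables. Any constant may be subtracted from $W_n$ in it.

The last two terms of (6) tend to zero. After subtraction of the averages on $\mathcal A$, the functions $W_n$ converge strongly in $L^2(\mathcal A)$. If $c$ is the average of $W$ on $\mathcal A$, we get

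$$\limsup_n\frac{E(\theta R_n)}{E(R_n)}\le C\Big|\int_{\mathcal A}(W-c)\,\mathbf q\cdot\nabla\eta\Big|\le C\int_{\mathcal A}|\nabla W|^2\le C_2\theta^{-d-1}.$$

For $\theta>2C_2$, this contradicts the failure of (20). ∎

### 5.2 Proof of Theorem 5.1

*Proof of (i).* By Proposition 5.2, (19) and Lemma 1.1(i),

$$\int_{S_T}|\nabla w|^2\le C,\qquad\int_{S_T\setminus B_R}|\nabla w|^2\le CR^{-d}\quad\text{for }1\le R\le T.$$

Let $c_R$ be the average of $w$ on $B_{2R}^+\setminus B_R$. For $1\le R\le T/4$, Poincaré's inequality gives $|c_R-c_{2R}|\le CR^{\frac12-d}$. For $T/4\le R\le T/2$, we use Poincaré's inequality on $\big((0,T)\times\{|x|<T\}\big)\setminus B_{T/4}$, together with $w(T)=0$, and find $|c_R|\le CT^{\frac12-d}$. Summing over dyadic scales,

$$
|c_R|\le CR^{\frac12-d}\qquad\text{for }1\le R\le T/2.\tag{22}
$$

By Proposition 4.2 and Lemma 4.3, the pair $(\tilde u-\bar\lambda T-\kappa M\log T,\ \tilde m)$ converges locally smoothly as $T\to\infty$. Together with (22) and the uniform regularity, this shows that $(u^T-\bar\lambda T-\kappa M\log T,\ m^T)$ is locally relatively compact. Its limit points are regular equilibria with initial density $m_0$, and the above bounds on $(w,\mu)$ pass to the limit.

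Let $(v,\mu)$ be the difference of two limit points. It solves a $K'$-system in $S_\infty$ without sources, with $\mu(0)=0$ and $e\in L^1$. By Lemma 1.1(i), $\nabla v$ and $\mathbf q$ belong to $L^2$. Apply (6) with a cutoff between $B_R$ and $B_{2R}$, after subtracting from $v$ its average on $B_{2R}^+\setminus B_R$. This gives

$$\int_{B_R^+}e\le C\int_{B_{2R}^+\setminus B_R}|\nabla v|^2+|\mathbf q|^2\longrightarrow0\qquad\text{as }R\to\infty.$$

So $\mu=0$ and $v$ is constant. By (22), this constant is zero. The limit point is therefore unique.

*Proof of (ii).* It is enough to consider finite $T$ and large $t$. Put

$$Y=(t,x),\qquad r=t^{\frac{d+2}{d+3}}\le t/2,\qquad z=\bar z[\xi].$$

The parameter $z$ is well defined because $|\xi|\le Ct^{-d}$. By (16), $|\nabla V-\xi|\le Crt^{-d-1}$ in $B_r(Y)$. So (8), (14) and (17) give

$$|D\tilde u-Du_z|+|\tilde m-m_z|\le Crt^{-d-1}\qquad\text{in }B_r(Y).$$

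This ball lies outside $B_{t/2}$. By Proposition 5.2, the equilibrium $(u^T,m^T)$ satisfies

$$\mathcal E(Y,r,z)\le Crt^{-d-1}+C\big(t^{-d}r^{-d-1}\big)^{1/2}\le Ct^{-d-\frac1{d+3}}.$$

The pointwise estimate follows from Proposition 3.3(ii) and (8).

For the cell average, note that $\xi$ varies by $O(t^{-d-1})$ over a cell. When $T=\infty$, Lemma 4.3 gives

$$\langle\mu_\xi\rangle=-(\mathbf A\xi)_0=M\,\mathcal C_t(x).$$

*Proof of (iii).* Since $\zeta(0)=0$, passing to the limit in $u^T=u^{\flat,T}+\hat v+w$ gives

$$\chi(\cdot,m_0)=\chi(\cdot,m_0^\flat)+M\,\mathcal N_\infty(0,\cdot)*\nu_\ell+w^\infty(0,\cdot),$$

where $w^\infty$ is the limit of $w$. By (16), the convolution differs from $\mathcal N_\infty(0,x)$ by $O(|x|^{-d})$ for $|x|\ge1$. Finally, the scaled trace inequality and (22) give

$$R^{-d}\int_{R<|x|<2R}|w^\infty(0,x)|^2dx\le Cc_R^2+CR^{1-d}\int_{B_{2R}^+\setminus B_R}|\nabla w^\infty|^2\le CR^{1-2d}.\qquad∎$$
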